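# A Short Convergence Proof for Accelerated Variance Reduced Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing analyses of the AVRBCD method of Shen, Qian, Zhang and Zhou control the regularizer by expanding each iterate over the whole history of the run. We replace this expansion with a one-line induction on a single scalar. This yields their non-proximal theorem exactly as stated. Their proximal theorem is false as stated, and we give a counterexample. The same short argument proves its inequality in two corrected forms, and proves the advertised proximal rate, without its extra factor $B$, for a new choice of momentum weights.

## 1 Introduction

This paper concerns the composite problem
$$\min_{x\in\mathbb R^N}\ F^P(x)=F(x)+P(x),\qquad F=\frac1n\sum_{i=1}^n f_i, \tag{1}$$
where the $f_i$ are smooth and convex, and $P$ is convex and separable over $B$ blocks of coordinates.

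When $n$ is large, variance reduced methods such as SVRG [5] are attractive because a typical step reads one component. Katyusha [1] accelerates SVRG by pulling each iterate toward a snapshot point, and this pull pays for the variance of the gradient estimate.

When $N$ is large, one prefers to update one block per step. APPROX [4], APCG [7] and ALPHA [9] do so with acceleration and with a regularizer. Their proofs write the current iterate as a convex combination of all past proximal points and keep track of the coefficients.

Shen, Qian, Zhang and Zhou [11] combined the two techniques in AVRBCD. They stated an $O(1/s^2)$ bound after $s$ epochs, for $P\equiv0$ (their Theorem 1) and for general $P$ (their Theorem 2). The closest later work, and the simplest analysis of this iteration that we know, is that of ADSG [12]. Both proofs track three families of coefficients, because the old snapshots also enter the combination. Our results are the following.

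1. We analyze AVRBCD without these coefficients, and without the fictitious full proximal step used in [4, 11, 12]. The proof recovers Theorem 1 of [11] with its hypotheses and constants.
2. Theorem 2 of [11] cannot be proved as stated. It fails for every $B\ge2$, even with a quadratic loss and an $\ell_1$ penalty.
3. Its inequality does hold if $B=1$, or if the snapshot weight is kept at its initial value. It also holds for the unmodified algorithm if $\mathbb E P(\tilde x^s)$ is replaced by $P(\mathbb E\tilde x^s)$.
4. With weights that change at every iteration, the expected sub-optimality obeys the proximal rate claimed in [11], improved by a factor of order $B$.

## 2 Preliminary

We fix the notation, recall the variance bound, and describe the part of the earlier proofs that will be replaced.

### 2.1 Notation & Assumptions

The $l$-th block of $x$ is $[x]_l$, and $P(x)=\sum_{l=1}^B P_l([x]_l)$. Each $P_l$ is proper, closed and convex, and is therefore the supremum of its affine minorants [10, Theorem 12.1]. We write $\mathrm{prox}_g(y)=\arg\min_x\{g(x)+\frac12\|x-y\|^2\}$.

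Each $f_i$ is convex and $L$-smooth. The average $F$ is block smooth: for every $\Delta$ supported on one block,
$$F(y+\Delta)\le F(y)+\langle\nabla F(y),\Delta\rangle+\tfrac{L_B}{2}\|\Delta\|^2 .$$
One may always take $L_B\le L$. Fix a minimizer $x^*$ of (1) and a starting point $x_0\in\operatorname{dom}P$, and put
$$d(x)=F^P(x)-F^P(x^*),\qquad R=\|x^*-x_0\|.$$

### 2.2 Variance Reduction

For a uniformly random $i$, the vector $v=\nabla F(\tilde x)+\nabla f_i(y)-\nabla f_i(\tilde x)$ has mean $\nabla F(y)$. A convex $L$-smooth function satisfies [8, Theorem 2.1.5]
$$\|\nabla f_i(y)-\nabla f_i(\tilde x)\|^2\le 2L\big(f_i(\tilde x)-f_i(y)-\langle\nabla f_i(y),\tilde x-y\rangle\big).$$
Averaging over $i$ and bounding the variance by the second moment gives the estimate of [1]:
$$\mathbb E_i\|v-\nabla F(y)\|^2\le 2L\big(F(\tilde x)-F(y)-\langle\nabla F(y),\tilde x-y\rangle\big). \tag{2}$$

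### 2.3 APPROX & ADSG

A proximal step controls $P$ at the proximal point $z_k$, but the objective is measured at another point $x_k$. Fercoq and Richtárik [4] resolve this by replacing $P(x_k)$ with an upper estimate. They expand $x_k$ over $z_0,\dots,z_k$, check that the coefficients are non-negative and sum to one, and apply Jensen's inequality. Identities among the coefficients then give a recursion for the estimate. The papers [11, 12] follow this plan. Lemma 1 of [12] adds the hypothesis $\alpha_{1,s}\ge1-1/B$, which is missing from [11].

We keep the idea of an upper estimate from [4] and this hypothesis from [12]. Our change is to define the estimate by its recursion and to test it against affine functions, so that no expansion is needed.

## 3 Methodology

We state the algorithm with general weights and then introduce the scalar sequence used in the proof.

### 3.1 AVRBCD

Fix an epoch length $m\ge1$ and let $I_s=\{sm+1,\dots,sm+m\}$. Take deterministic weights $a_k\ge0$ and $b_k,c_k>0$ with $a_k+b_k+c_k=1$, and set
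$$\Lambda_k=L_B+\frac{L}{Bc_k},\qquad \eta_k=\frac1{\Lambda_kBb_k}.$$

**Algorithm 1 (AVRBCD [11]).** Set $z_0=\tilde x^0=x_0$. In epoch $s=0,1,\dots$, do the following for each $k\in I_s$.

1. Set $y_k=a_kx_{k-1}+b_kz_{k-1}+c_k\tilde x^s$.
2. Draw a component $i$ and a block $l$, and set $v_k=\nabla F(\tilde x^s)+\nabla f_i(y_k)-\nabla f_i(\tilde x^s)$.
3. Set $[z_k]_l=\mathrm{prox}_{\eta_kP_l}([z_{k-1}-\eta_kv_k]_l)$, and copy the other blocks from $z_{k-1}$.
4. Set $x_k=y_k+Bb_k(z_k-z_{k-1})$.

At the end of the epoch, draw $\sigma_s\in I_s$ and set $\tilde x^{s+1}=x_{\sigma_s}$.

All draws are uniform and independent, so every expectation below is a finite sum. The step size in [11] contains an undefined constant $L_Q$. We read it as $L$, in agreement with [12].

### 3.2 Choice of Weights

In [11], $(a_k,b_k,c_k)=(\alpha_{1,s},\alpha_{2,s},\alpha_{3,s})$ throughout $I_s$, where for $s\ge1$
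$$\alpha_{2,s}^2=(1-\alpha_{2,s})\alpha_{2,s-1}^2,\qquad \alpha_{1,s}=(1-\alpha_{2,s})\alpha_{1,s-1}. \tag{3}$$
We call these the *original weights*. With $\bar L_0=\Lambda_1$, both theorems of [11] assert that
$$\mathbb E\,d(\tilde x^s)\le\frac{\alpha_{2,s}^2}{\alpha_{3,s}}\left(\frac{\alpha_{1,0}}{\alpha_{2,0}^2}\frac{d(x_0)}m+\frac{\alpha_{3,0}}{\alpha_{2,0}^2}d(x_0)+\frac{\bar L_0B^2}{2m}R^2\right). \tag{4}$$
The proximal theorem starts from $\alpha_{2,0}=\alpha_{3,0}=\frac1{2B}$. The *frozen weights* have this start and the same $\alpha_{2,s}$, but keep $\alpha_{3,s}=\frac1{2B}$ as in [12]. For them, $\alpha_{1,s}=1-\alpha_{2,s}-\frac1{2B}\ge1-\frac1B$.

For general weights, put
$$A_k=\frac{a_k}{b_k^2},\qquad C_s=\frac1m\sum_{k\in I_s}\frac{c_k}{b_k^2},\qquad U_s=\frac1{C_s}\left(\Big(\frac{A_1}m+C_0\Big)d(x_0)+\frac{\Lambda_1B^2}{2m}R^2\right).$$
When the weights are constant on epochs, $U_s$ is exactly the right side of (4). We call the weights *admissible* if $b_k$ is non-increasing, $c_k$ is non-decreasing, and
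$$A_{k+1}+C_{s+1}\le 1/b_k^2\qquad\text{for all } s\ge0,\ k\in I_s. \tag{5}$$

The original and the frozen weights are admissible. The monotonicity is immediate from (3). The ratio $\alpha_{1,s}/\alpha_{2,s}^2$ is constant for the former and increasing for the latter, so in both cases
$$A_{k+1}+C_{s+1}\le\frac{\alpha_{1,s+1}+\alpha_{3,s+1}}{\alpha_{2,s+1}^2}=\frac1{\alpha_{2,s}^2}.$$

### 3.3 One Extra Coordinate

Steps 1 and 4 combine into
$$x_k=a_kx_{k-1}+c_k\tilde x^s+b_k\big(Bz_k-(B-1)z_{k-1}\big). \tag{6}$$
Regard $P(z_k)$ as an extra coordinate of $z_k$, and let $p_k$ be the resulting extra coordinate of $x_k$. That is, $p_0=\tilde p^0=P(x_0)$, $\tilde p^{s+1}=p_{\sigma_s}$, and
$$p_k=a_kp_{k-1}+c_k\tilde p^s+b_k\big(BP(z_k)-(B-1)P(z_{k-1})\big). \tag{7}$$
These numbers are finite because every $z_k$ lies in $\operatorname{dom}P$. They are used only in the analysis.

## 4 Convergence Analysis

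We first bound $F(x_k)+p_k$, which settles the non-proximal case. The proximal case then follows by comparing $p_k$ with $P$. Define
$$D_k=\mathbb E[F(x_k)+p_k]-F^P(x^*),\qquad \tilde D_s=\mathbb E[F(\tilde x^s)+\tilde p^s]-F^P(x^*),\qquad r_k=\mathbb E\|x^*-z_k\|^2 .$$
Then $D_0=\tilde D_0=d(x_0)$ and $m\tilde D_{s+1}=\sum_{k\in I_s}D_k$.

### 4.1 Non-Proximal Case ($P\equiv0$)

The two lemmas here hold for every $P$. The first is the analogue of the one-iteration inequality of [11, 12], and is proved in the appendix.

**Lemma 1.** *For $k\in I_s$,*
$$D_k\le a_kD_{k-1}+c_k\tilde D_s+\tfrac12\Lambda_kB^2b_k^2\,(r_{k-1}-r_k).$$

The second sums it over epochs, as in [1, 11].

**Lemma 2.** *If the weights are admissible and $D_k\ge0$ for all $k$, then $\tilde D_s\le U_s$ for all $s$.*

*Proof.* Let $V_k=A_{k+1}D_k+\frac12\Lambda_{k+1}B^2r_k\ge0$. Divide Lemma 1 by $b_k^2$, and use (5) and $\Lambda_{k+1}\le\Lambda_k$:
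$$V_k+C_{s+1}D_k\le V_{k-1}+\frac{c_k}{b_k^2}\tilde D_s .$$
Summing over $k\in I_s$ shows that $V_{sm}+mC_s\tilde D_s$ is non-increasing in $s$. Hence $mC_s\tilde D_s\le V_0+mC_0\,d(x_0)=mC_sU_s$. ∎

**Theorem 1 (Non-Proximal).** *Let $P\equiv0$. Use the original weights with $\alpha_{2,0}=2/\nu$ and $0<\alpha_{3,0}\le(\nu-2)/\nu$, where $\nu>2$. Then (4) holds for all $s$.*

*Proof.* Here $p_k=0$, so $D_k=\mathbb E\,d(x_k)\ge0$ and $\tilde D_s=\mathbb E\,d(\tilde x^s)$. Apply Lemma 2. ∎

By (3), $(1/\alpha_{2,s}-\frac12)^2=1/\alpha_{2,s-1}^2+\frac14$, so $\alpha_{2,s}\le2/(s+\nu)$. Together with $\alpha_{3,s}\ge\alpha_{3,0}$, this gives the rate.

**Corollary 1.** *In Theorem 1, take $m=Bn$. Then*
$$\mathbb E\,d(\tilde x^s)\le\frac{\nu^2d(x_0)+2(BL_B+L/\alpha_{3,0})R^2/n}{\alpha_{3,0}\,(s+\nu)^2}.$$

### 4.2 Proximal Case ($P\not\equiv0$)

Part (a) of the next lemma replaces the convex combination lemma of [11, 12]. Part (b) covers weights for which that lemma fails.

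**Lemma 3.**

*(a) If $b_k$ is non-increasing and $a_k\ge1-1/B$ for all $k$, then $P(x_k)\le p_k$ and $P(\tilde x^s)\le\tilde p^s$ on every run.*

*(b) For any weights, $P(\mathbb Ex_k)\le\mathbb Ep_k$ and $P(\mathbb E\tilde x^s)\le\mathbb E\tilde p^s$.*

*Proof.* Choose affine functions $h_l\le P_l$ and put $h(x)=\sum_lh_l([x]_l)$. Since $P$ is the supremum of such functions, it suffices to prove each inequality with $h$ in place of $P$ on the left. Let
$$e_k=p_k-h(x_k),\qquad \tilde e^s=\tilde p^s-h(\tilde x^s),\qquad q_k=P(z_k)-h(z_k)\ge0 .$$
Then $e_0=\tilde e^0=q_0$ and $\tilde e^{s+1}=e_{\sigma_s}$. The coefficients in (6) sum to one, so we may apply $h$ to (6) and subtract the result from (7):
$$e_k=a_ke_{k-1}+c_k\tilde e^s+b_k\big(Bq_k-(B-1)q_{k-1}\big). \tag{8}$$

(a) We show by induction that $e_k\ge Bb_{k+1}q_k$, which implies $e_k\ge0$. For $k=0$, this follows from $Bb_1\le B(1-a_1)\le1$. For $k\ge1$, the induction hypothesis gives $\tilde e^s\ge0$ and $a_ke_{k-1}\ge(B-1)b_kq_{k-1}$. Thus (8) gives $e_k\ge Bb_kq_k\ge Bb_{k+1}q_k$.

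(b) The number $q_{k-1}$ is a sum of $B$ non-negative block terms, and iteration $k$ changes only one of them, chosen uniformly. Hence $\mathbb Eq_k\ge(1-1/B)\,\mathbb Eq_{k-1}$, and the last term of (8) has non-negative mean. Since $\mathbb E\tilde e^s$ is an average of earlier values $\mathbb Ee_j$, induction gives $\mathbb Ee_k\ge0$ and $\mathbb E\tilde e^s\ge0$. Finally, $h$ commutes with expectation. ∎

**Theorem 2 (Proximal).** *Let the weights be admissible.*

*(a) If $a_k\ge1-1/B$ for all $k$, then $\mathbb E\,d(\tilde x^s)\le U_s$. In particular, (4) holds for the frozen weights, and for the original weights when $B=1$.*

*(b) With no further condition, and in particular for the original weights with any $B$,*
$$d(\mathbb E\tilde x^s)\le\mathbb EF(\tilde x^s)+P(\mathbb E\tilde x^s)-F^P(x^*)\le U_s .$$

*Proof.* In case (a), Lemma 3(a) gives $D_k\ge\mathbb E\,d(x_k)\ge0$ and $\tilde D_s\ge\mathbb E\,d(\tilde x^s)$. In case (b), Lemma 3(b) and Jensen's inequality for $F$ give $D_k\ge d(\mathbb Ex_k)\ge0$, as well as the displayed chain with $\tilde D_s$ in place of $U_s$. Lemma 2 finishes both cases. ∎

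For $m=Bn$, Corollary 2 of [11] claims a rate of order $B\,(d(x_0)+\tilde LR^2/n)/s^2$, where $\tilde L=\max\{BL_B,L\}$. The frozen weights do not yield this rate from (4), because $\alpha_{3,s}$ stays at $\frac1{2B}$ instead of growing. The following weights have the same initial values and do better than the claim. Momentum that varies within an epoch has been used in variance reduction before, for example in [6].

**Corollary 2.** *Take $m=Bn$, $t_k=2+\frac{k-1}{6m}$, and*
$$a_k=1-\frac1B,\qquad b_k=\frac1{Bt_k},\qquad c_k=\frac1B-b_k .$$
*Then*
$$\mathbb E\,d(\tilde x^s)\le\frac{252\,d(x_0)+18(2L+L_B)R^2/n}{(s+6)(s+12)} .$$

*Proof.* Let $k\in I_s$ and $j\in I_{s+1}$. Then $0\le t_j-t_{k+1}\le\frac13$ and $B(t_{k+1}-t_k)\le\frac16$, so
$$\frac1{b_k^2}-A_{k+1}=B\Big(t_j^2-(t_j^2-t_{k+1}^2)-B(t_{k+1}^2-t_k^2)\Big)\ge B\Big(t_j^2-\tfrac23t_j-\tfrac13t_j\Big)=\frac{c_j}{b_j^2}.$$
Averaging over $j$ gives (5). The weights are monotone as required, so Theorem 2(a) applies. Now substitute $A_1/m\le4B$, $C_0\le3B$, $\Lambda_1=2L+L_B$ and $C_s\ge B(2+\frac s6)(1+\frac s6)$ into $U_s$. ∎

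### 4.3 Overall Complexity

With $m=Bn$, an epoch evaluates $O(Bn)$ block gradients of components, the equivalent of $O(n)$ full component gradients. By Corollary 2, expected accuracy $\epsilon$ costs the equivalent of
$$O\Big(n+n\sqrt{d(x_0)/\epsilon}+R\sqrt{nL/\epsilon}\Big)$$
component gradients. The factor $\sqrt B$, which the authors of [11] suspected to be unnecessary, is absent. A bound free of this factor, with a better dependence on $d(x_0)$, is given in [12] through the reduction of [2] to strongly convex problems. Corollary 2 concerns a single run on (1) itself.

The device of [3, 4] for avoiding full vector operations still applies. For $B\ge2$, start each epoch with $\beta=1$, $\gamma=0$ and $u=x_{sm}-\tilde x^s$, and update
$$\beta_k=a_k\beta_{k-1},\qquad \gamma_k=a_k\gamma_{k-1}+b_k,\qquad u_k=u_{k-1}+\frac{Bb_k-\gamma_k}{\beta_k}(z_k-z_{k-1}).$$
By (6), $x_k=\tilde x^s+\beta_ku_k+\gamma_k(z_k-\tilde x^s)$, and each iteration changes one block of $u$ and of $z$.

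## 5 A Counterexample

Lemma 2 of [11] asserts that the coefficient $B\alpha_{1,s}\alpha_{2,s}+(1-B)\alpha_{2,s}$ is non-negative. But $\alpha_{1,0}=1-1/B$, and for $B\ge2$ the rule (3) makes $\alpha_{1,s}$ strictly decreasing. The coefficient is therefore negative for all $s\ge1$. We show that the theorem fails along with the lemma.

**Proposition 1.** *Let $B,m,s\ge2$ and $n\ge1$. For the original weights with $\alpha_{2,0}=\alpha_{3,0}=\frac1{2B}$, there is an instance of (1) that violates (4).*

*Proof.* The instance has $L=L_B=2$, which determines the step sizes. Let $a,b,\Lambda,\eta$ be the parameters of epoch $s-1$, and put
$$\rho=a+1/B\in[1/B,\,1),\qquad K=2B\Lambda .$$
Use blocks of size two, and call the first block $(u,w)$. For $M\ge K$, take
$$f_i(x)=\tfrac12(u+w-K)^2+(K-1)u\quad\text{for all } i,\qquad P(x)=M\sum_{j=1}^N\max\{-x^{(j)},0\},\qquad x_0=0,$$
where $x^{(j)}$ is the $j$-th coordinate. Then $F^P\ge0$, with equality at $x^*=(0,K,0,\dots,0)$. So the right side of (4) does not depend on $M$. Also, $d(x)\ge(M-K+1)|u|$ whenever $u<0$.

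Let $k=(s-1)m$. Consider the event that block 1 is not drawn in iterations $1,\dots,k$, that it is drawn in iterations $k+1$ and $k+2$, and that $\sigma_{s-1}=k+2$. Its probability $\pi>0$ does not depend on $M$.

On this event, all iterates are zero through iteration $k$. The first block of $\nabla F$ is $(u+w-1,\ u+w-K)$, and $Bb\eta=1/\Lambda$. Hence
$$[z_{k+1}]_1=\eta\,(1,K),\qquad [x_{k+1}]_1=\frac1\Lambda(1,K),\qquad [y_{k+2}]_1=\frac\rho\Lambda(1,K).$$
In iteration $k+2$, the $u$-coordinate passed to the proximal map is
$$\eta\big(2-\rho(K+1)/\Lambda\big)\in[-\eta M,\,0].$$
The map sends this interval to $0$. The $u$-coordinate of $\tilde x^s=x_{k+2}$ is therefore $\rho/\Lambda-Bb\eta=-(1-\rho)/\Lambda<0$. It follows that
$$\mathbb E\,d(\tilde x^s)\ge\pi\,(M-K+1)(1-\rho)/\Lambda ,$$
which violates (4) for large $M$. ∎

In this example $P(x)=\frac M2\|x\|_1-\frac M2\sum_jx^{(j)}$. Moving the linear term into the $f_i$ leaves the objective, the iterates and the smoothness constants unchanged. So (4) also fails with an ordinary $\ell_1$ penalty.

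## 6 Conclusion

Carrying the value of the regularizer as one extra coordinate reduces the convex combination argument for AVRBCD to the scalar recursion (8). This proves the non-proximal theorem of [11] in full. The proximal theorem needs a correction, and the same recursion proves its corrected forms and a rate stronger than the one originally claimed.

## Appendix: Proof of Lemma 1

Condition on everything before iteration $k$, and drop the index $k$ from $a,b,c,\Lambda,y,v$. Write
$$z=z_{k-1},\qquad \Delta=z_k-z,\qquad \tau=Bb,\qquad \delta=\|x^*-z\|^2-\|x^*-z_k\|^2 .$$
Let $g=\nabla F(y)$, and let $T(x)=F(y)+\langle g,x-y\rangle$ be the tangent plane at $y$. By convexity, $T\le F$.

We have $x_k=y+\tau\Delta$, with $\Delta$ supported on the drawn block $l$. Block smoothness, together with Young's inequality for $\langle g-v,\tau\Delta\rangle$, gives
$$F(x_k)\le F(y)+\tau\langle v,\Delta\rangle+\frac{\Lambda\tau^2}2\|\Delta\|^2+\frac{Bc}{2L}\|[v-g]_l\|^2 . \tag{9}$$

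The proximal step means that $-[v+\Lambda\tau\Delta]_l\in\partial P_l([z_k]_l)$. Apply the subgradient inequality at $[x^*]_l$, and use $2\langle\Delta,x^*-z_k\rangle=\delta-\|\Delta\|^2$. This gives the usual three-point inequality (cf. [13]) on the drawn block:
$$P(z_k)-P(z)+\langle v,\Delta\rangle+\frac{\Lambda\tau}2\|\Delta\|^2\le G_l+\frac{\Lambda\tau}2\delta, \tag{10}$$
where $G_l=P_l([x^*]_l)-P_l([z]_l)+\langle[v]_l,[x^*-z]_l\rangle$.

By (7), $p_k=ap_{k-1}+bP(z)+c\tilde p^s+\tau(P(z_k)-P(z))$. Adding $\tau$ times (10) to (9) therefore yields
$$F(x_k)+p_k-\frac{\Lambda\tau^2}2\delta\le ap_{k-1}+bP(z)+c\tilde p^s+F(y)+\tau G_l+\frac{Bc}{2L}\|[v-g]_l\|^2 . \tag{11}$$

The right side does not involve $z_k$, so it can be averaged over $l$ and $i$ directly. By Step 1, the identity $\mathbb E_iv=g$, and (2), respectively,
$$\begin{aligned}
F(y)&=aT(x_{k-1})+bT(z)+cT(\tilde x^s),\\
\mathbb E_{i,l}[\tau G_l]&=b\big(P(x^*)-P(z)+T(x^*)-T(z)\big),\\
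\mathbb E_{i,l}\Big[\frac{Bc}{2L}\|[v-g]_l\|^2\Big]&\le c\big(F(\tilde x^s)-T(\tilde x^s)\big).
\end{aligned}$$
So the conditional mean of the right side of (11) is at most
$$a\big(T(x_{k-1})+p_{k-1}\big)+b\big(T(x^*)+P(x^*)\big)+c\big(F(\tilde x^s)+\tilde p^s\big).$$
Use $T\le F$, subtract $F^P(x^*)=(a+b+c)F^P(x^*)$, and take total expectations. Since $\mathbb E\delta=r_{k-1}-r_k$, the lemma follows. ∎
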